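# Few-shot Conformal Prediction with Narrow Quantile Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot conformal prediction replaces the empirical quantile of $k$ in-task scores with a deep sets network trained on auxiliary tasks. We determine how many features this network must pool to perform as well as the quantile it replaces. For every fixed architecture that pools $d$ features, we construct a task distribution on which every choice of weights behaves like one of the $d$ smallest scores, one of the $d$ largest, or a trivial threshold. Exponential features attain this limit. This gives the exact minimax risk for all $k$, all $d$, and every continuous loss on conditional coverage. In particular, matching conformal prediction at significance $\epsilon$ takes exactly $\lfloor\epsilon(k+1)\rfloor$ features, however many auxiliary tasks are available. If one set of weights must serve every task, the minimax coverage error is instead $\min\{\epsilon,(k-d)/(2k)\}+o(1)$. We also find the exact width needed to approximate any order statistic, in value or in rank, which extends the known limits of deep sets.

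## 1 Introduction

A prediction set that is correct 90% of the time on average over tasks may still fail on the task at hand. Standard conformal prediction (CP) limits this risk by thresholding at an order statistic of that task's own $k$ scores. Its coverage is then within $O(k^{-1/2})$ of the target, in expectation, on every task.

Fisch et al. (2021) obtain smaller sets by learning the threshold. Their *meta quantile predictor* is a deep sets model,

$$Q(v_1,\dots,v_k)=\mathrm{dec}\Big(\sum_{i=1}^k \mathrm{enc}(v_i)\Big),\qquad \mathrm{enc}:\mathbb R\to\mathbb R^d, \tag{1}$$

trained and then calibrated on auxiliary tasks. Calibration secures coverage on average over tasks. For coverage on individual tasks, they assume that $Q$ estimates the quantile consistently.

We ask when a model of the form (1) can deliver such coverage. *How large must the width $d$ be for the learned quantile to be as reliable as the empirical one?* A constant width might seem enough, since the target is a single number and a soft maximum needs only one feature. We show that the width must grow linearly in $k$. The failure at smaller widths is severe. When $d\ll k$, there are task distributions on which nearly every task receives coverage close to zero or close to one, whatever the weights.

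We make three contributions:

- The exact worst-case risk of meta-trained quantile predictors, with critical width $\lfloor\epsilon(k+1)\rfloor$ (§4.3).
- The minimax coverage error of a predictor that must serve every task, and a proof that no fixed encoder is consistent on all tasks (§4.4).
- Exact width requirements for approximating order statistics with arbitrary continuous encoders (§4.2, §4.4).

## 2 Related Work

**Conformal prediction across tasks.** Coverage for hierarchical data is studied by Dunn et al. (2018) and Lee et al. (2023). Mallick et al. (2026) incorporate a few observations from the test group, and Bashari et al. (2026) confine thresholds from auxiliary data between in-task ones. These works concern calibration. Our question is what the threshold model can express, which to our knowledge has not been studied.

**Expressivity of deep sets.** Power sums represent every continuous symmetric function of $k$ scalars (Zaheer et al., 2017). The closest results to ours are those of Wagstaff et al. (2019; 2022). They show that computing the maximum exactly requires width $k$, although width one approximates it. They also construct a function that cannot be uniformly approximated at width $k-1$. That proof uses the Borsuk–Ulam theorem, as does a related bound of Corso et al. (2020), and we borrow this idea. These results concern worst-case inputs. We settle both exact and approximate computation for every order statistic. Our main bound holds on *random* inputs, from a distribution fixed *before* training.

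**Numerical versus ordinal algorithms.** Ramsey arguments can force numerical algorithms to act only on ranks (Moran et al., 1985). Yu and Chow (1991) use a reduction of this kind in nonparametric estimation, and Bukh and Matoušek (2014) study it for semialgebraic predicates. We rely on a distributional version due to Gravin et al. (2023). Our critical width also resembles the storage needed for one-pass selection by comparisons (Munro and Paterson, 1980).

## 3 Background

Throughout, $1\le d\le k$, $\frac1{k+1}\le\epsilon\le\frac12$, and $\beta=1-\epsilon$. We write $v_{(j)}$ for the $j$th smallest entry of $v\in\mathbb R^k$, with $v_{(0)}=-\infty$ and $v_{(k+1)}=\infty$. Constants in $O(\cdot)$ are absolute. Appendix A contains the proofs.

### 3.1 Conformal quantiles

Let $V_1,\dots,V_k$ be i.i.d. nonconformity scores with continuous distribution function $F$. The set of labels whose score is at most $Q$ has conditional coverage $C=F(Q)$.

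The variable $U_{(j)}=F(V_{(j)})$ is a uniform order statistic, with $U_{(0)}=0$ and $U_{(k+1)}=1$. It has mean $j/(k+1)$ and variance at most $1/(4k)$. Split CP takes $Q=V_{(r)}$ with $r=\lceil\beta(k+1)\rceil$ (Vovk et al., 2005).

### 3.2 Deep sets and tame architectures

A *deep set of width $d$* is a map (1) with a continuous encoder and a measurable decoder taking values in $[-\infty,\infty]$. We call the sum in (1) the *pooled vector*.

**Definition 3.1 (Tame architecture).** A family $(Q_\theta)_{\theta\in\mathbb R^p}$ of deep sets of width $d$ is *tame* if $\{(\theta,v,w):w\le Q_\theta(v)\}$ is definable in an o-minimal expansion of the real field.

Every finite network built from arithmetic, comparisons, $\exp$ and $\log$ is tame (Wilkie, 1996). This includes ReLU, sigmoid, tanh and softplus networks of any depth, with unbounded weights.

We need two facts about definable sets (van den Dries, 1998). They are closed under Boolean operations and quantifiers. Also, for each definable $B\subset\mathbb R^q\times\mathbb R$, the number of boundary points of the section $\{x:(a,x)\in B\}$ is bounded uniformly in $a$.

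### 3.3 Indistinguishable order statistics

**Lemma 3.2 (Gravin et al., 2023, Lemma 2.4).** *For every $M$ and $\tau>0$ there is a finitely supported random sequence of integers $z_1<\dots<z_M$ with the following property. For all index sets $I,I'$ of equal size, the laws of $z_I$ and $z_{I'}$ are within $\tau$ in total variation.*

## 4 The Width of a Meta Quantile Predictor

We fix the model in §4.1 and identify the critical width in §4.2. We then treat predictors trained for the task distribution (§4.3) and predictors that must work on every task (§4.4).

### 4.1 Task formulation

A task is a continuous score distribution $F$, and tasks are drawn independently from a task distribution $\Pi$. The predictor receives $k$ i.i.d. scores from the target task. This is the setting of Fisch et al. when the meta-learned score does not adapt to the support set. Our lower bounds therefore apply to their framework, while our coverage upper bounds concern this case only.

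For a continuous loss $\ell:[0,1]\to\mathbb R$, define the worst-case risk of an architecture $\mathcal A=(Q_\theta)$ as

$$\mathcal R_\ell(\mathcal A)=\sup_\Pi\ \inf_\theta\ \mathbb E\,\ell\big(F(Q_\theta(V))\big).$$

The weights are chosen with full knowledge of $\Pi$. An additive calibration correction is one more coordinate of $\theta$. Auxiliary tasks produce a $\theta$ that is independent of the target, so no amount of meta-training or meta-calibration can beat the infimum.

### 4.2 Approximating the conformal quantile

Define the set of *extreme ranks*

$$\mathcal J_d=\{0,\dots,d\}\cup\{k+1-d,\dots,k+1\}.$$

**Lemma 4.1 (Extreme ranks).** *For each $j\in\mathcal J_d$ with $1\le j\le k$, there is a tame one-parameter architecture of width $d$ with $|Q_\lambda(v)-v_{(j)}|\le k/\lambda$ for all $v\in\mathbb R^k$ and $\lambda>0$.*

The construction pools exponentials, as Zaheer et al. (2017) do for the two largest entries. It decodes as in Graeffe's root-finding method. At any other rank, the order statistic can move while the pooled vector stays fixed.

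**Lemma 4.2 (Middle ranks).** *Let $d+1\le j\le k-d$, and let $\mathrm{enc}$ be continuous. Let $H_1,\dots,H_{2k-1}$ be compact intervals with $\max H_s\le\min H_{s+1}$. Then there are two inputs $v,v'$ such that:*

1. *each has one entry in each of $k$ consecutive intervals;*
2. *their pooled vectors are equal;*
3. *$v_{(j)}$ and $v'_{(j)}$ are the two endpoints of one of $H_k,\dots,H_{k+d}$.*

**Proposition 4.3 (Approximation in value).** *For $1\le j\le k$, with the infimum over all deep sets of width $d$,*

$$\inf_Q\ \sup_{v\in[0,1]^k}|Q(v)-v_{(j)}|=\begin{cases}0,& d\ge\min\{j,k+1-j\},\\[2pt] \dfrac1{2(d+1)},&\text{otherwise.}\end{cases}$$

The second value is the error of a histogram with $d+1$ bins. Below the critical width no encoder improves on that histogram, and at the critical width the error drops to zero.

### 4.3 Meta-trained predictors

Proposition 4.3 does not yet limit meta-learning. Its bad inputs depend on the encoder, and training could move them to a region of negligible probability. Our main result rules this out for every fixed architecture.

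**Theorem 4.4 (Exact worst-case risk).**

*(a) Let $\mathcal A$ be a tame architecture of width $d$, and let $\eta>0$. There is a distribution $\Pi$ on finitely many tasks, each with a piecewise constant density on $[0,1]$, such that the following holds for every $\theta$. With probability at least $1-\eta$ over $F\sim\Pi$, some rank $j=j(\theta,F)\in\mathcal J_d$ satisfies*

$$\mathbb P\big(|F(Q_\theta(V))-U_{(j)}|\le\eta\ \big|\ F\big)\ge1-\eta .$$

*(b) For every continuous loss, with the minimum over tame architectures of width $d$,*

$$\min_{\mathcal A}\mathcal R_\ell(\mathcal A)=\min_{j\in\mathcal J_d}\mathbb E\,\ell(U_{(j)}).$$

**Corollary 4.5 (Critical width).** *Let $\ell(c)=(c-\frac r{k+1})^2$. A tame architecture of width $d$ can match the risk of split CP on every task distribution if and only if*

$$d\ge\lfloor\epsilon(k+1)\rfloor .$$

*For $\ell(c)=|c-\beta|$, the minimax risk is $(\epsilon-d/k)_++O(k^{-1/2})$.*

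Part (a) also shows what calibration does when $d\ll k$. Nearly every task has coverage near zero or near one. A marginal coverage of $1-\epsilon$ is then reached by almost never covering about an $\epsilon$ fraction of the tasks.

*Remark 4.6.* Some restriction such as tameness is necessary. If the encoder may be any continuous function chosen after $\Pi$, width one approximates every order statistic in probability. Take fine bins, and let $\mathrm{enc}=(k+1)^s$ on bin $s$, outside thin transition zones. With high probability the pooled value spells out the histogram in base $k+1$. Theorem 4.4 shows that no network of fixed size can imitate this for all $\Pi$.

### 4.4 Predictors that serve every task

Split CP needs no training, and its guarantee holds on tasks unlike any seen before. Asking the same of a deep set reverses the quantifiers, since the task is now chosen after the weights. We begin with the deterministic question.

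**Theorem 4.7 (Approximation in rank).** *Let $1\le a\le b\le k$. There is a deep set of width $d$ with $v_{(a)}\le Q(v)\le v_{(b)}$ for all $v\in\mathbb R^k$ if and only if*

$$d\ge k-(b-a).$$

Each rank of slack saves exactly one feature. The case $a=b=k$ is the theorem of Wagstaff et al. (2019). An optimal predictor returns a root of a derivative of $\prod_i(x-v_i)$.

The same predictor gives the statistical optimum. Call an encoder *regular* if it is continuously differentiable on some open interval, as all standard networks are. The next two results allow any measurable decoder.

**Theorem 4.8 (Minimax coverage error).** *For $k\ge2$, with the infimum over deep sets of width $d$ with regular encoders,*

$$\inf_Q\ \sup_F\ \mathbb E\,|F(Q(V))-\beta|=\min\Big\{\epsilon,\frac{k-d}{2k}\Big\}+O\Big(\sqrt{\tfrac{\log k}{k}}\Big).$$

Returning every label has error $\epsilon$. Thus at 90% coverage, widths up to $0.8k$ are asymptotically no better than the trivial set. With weights trained for $\Pi$, width $0.1k$ already matches CP.

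Finally, we return to the assumption behind the asymptotic guarantee of Fisch et al. (2021, Definition 4.4 and Proposition 4.5).

**Proposition 4.9 (Inconsistency).** *Fix $\beta$ and a regular encoder of any width. There are two tasks with bounded densities and different $\beta$-quantiles whose pooled vectors have total variation distance tending to zero as $k\to\infty$. Hence no sequence of decoders is consistent on both.*

For the model (1), that assumption is therefore a restriction on the family of tasks.

## 5 Conclusion

In the worst case, a meta-trained deep set of width $d$ is worth exactly the best order statistic within $d$ places of either end of the sample. This does not conflict with the experiments of Fisch et al., whose width of 256 exceeds their $k$. It does limit how the method scales. At $\epsilon=0.1$, that width falls below the critical value from $k=2569$ on. Passing $V_{(r)}$ to the decoder as an extra input removes the obstruction.

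The hard tasks in Theorem 4.4 involve widely separated scales, and we do not claim that they are typical. Our bounds also concern a single pooling step. The case of repeated pooling, which includes standardizing the scores before encoding them, remains open.

## A Proofs

### A.1 Proof of Lemma 4.1

Let $j=k+1-m$ with $1\le m\le d$. Take $\mathrm{enc}(v)=(e^{\lambda v},\dots,e^{d\lambda v})$. The pooled vector lists the first $d$ power sums of $x_i=e^{\lambda v_i}$. By Newton's identities, the elementary symmetric polynomials $\sigma_0=1,\sigma_1,\dots,\sigma_d$ of $x$ are polynomials in this vector. Set

$$Q_\lambda=\lambda^{-1}\log(\sigma_m/\sigma_{m-1}),$$

and let the decoder be zero wherever this is undefined. This family is tame.

Let $P_m$ be the product of the $m$ largest $x_i$. Then $P_m\le\sigma_m\le2^kP_m$ and $P_m/P_{m-1}=e^{\lambda v_{(j)}}$. Hence $|Q_\lambda-v_{(j)}|\le k\log2/\lambda$. For $j\le d$, apply the construction to $-v$ and negate the output. ∎

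### A.2 Proof of Lemma 4.2

For $1\le i\le d+1$, let $c_i$ and $h_i$ be the midpoint and half-length of $H_{k+i-1}$. The map

$$t\mapsto\sum_{i=1}^{d+1}\mathrm{enc}(c_i+t_ih_i)$$

is continuous from the boundary of $[-1,1]^{d+1}$ to $\mathbb R^d$. By the Borsuk–Ulam theorem, it takes equal values at some $t$ and $-t$. Choose $m$ with $|t_m|=1$.

Start from the two lists $(c_i+t_ih_i)_i$ and $(c_i-t_ih_i)_i$. Add the same points to both: one from each of the $j-m$ intervals just before $H_k$, and one from each of the $k-j-(d+1-m)$ intervals just after $H_{k+d}$. Both counts are nonnegative because $d+1\le j\le k-d$. The intervals used have indices from $k-j+m\ge1$ to $2k-1-j+m\le2k-1$.

The resulting inputs have $k$ entries and equal pooled vectors. Their $j$th order statistics are $c_m\pm h_m$. ∎

### A.3 Proof of Proposition 4.3

The first case is Lemma 4.1. In the second case, apply Lemma 4.2 with $H_k,\dots,H_{k+d}$ dividing $[0,1]$ into equal parts. Take all earlier intervals to be $\{0\}$ and all later ones to be $\{1\}$. The two inputs have the same output, while their $j$th order statistics differ by $1/(d+1)$. This proves the lower bound.

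For the upper bound, let $\mathrm{enc}_i$ equal one up to $i/(d+1)$, equal zero from $i/(d+1)+\delta$ on, and be linear in between. Let $i^*$ be the first coordinate of the pooled vector that is at least $j$, or $d+1$ if there is none. Then

$$\frac{i^*-1}{d+1}\le v_{(j)}\le\frac{i^*}{d+1}+\delta .$$

Output $(i^*-\frac12)/(d+1)$ and let $\delta\to0$. ∎

### A.4 Proof of Theorem 4.4

Write $K=k+1$. Fix an integer $n\ge18k$ with $4kK/n\le\eta$. For $1\le\rho\le K$, let

$$A_\rho=\{u\in\mathbb R^K:u_\rho\le Q_\theta(u_{-\rho})\},$$

where $u_{-\rho}$ omits coordinate $\rho$. Call a box in $\mathbb R^K$ *pure* for $\theta$ if, for each $\rho$, it lies entirely in $A_\rho$ or entirely in its complement.

**(1) Most boxes of any grid are pure.** Take any $N$ disjoint compact intervals. Draw $[a_1,b_1],\dots,[a_K,b_K]$ from them independently and uniformly. We claim that their product is impure with probability at most $c/N$, where $c$ depends only on $\mathcal A$.

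Let $A$ be one of the sets $A_\rho$ or its complement, and define

$$B_i=\Big\{x:\ \prod_{s<i}[a_s,b_s]\times\{x\}\times\prod_{s>i}\{a_s\}\subset A\Big\}.$$

These sets are sections of finitely many definable sets, with $\theta$ and the endpoints as parameters. So each has at most $Z$ boundary points, for some $Z=Z(\mathcal A)$. The set $B_i$ does not depend on the $i$th draw. Therefore $[a_i,b_i]$ contains a boundary point of $B_i$ with probability at most $Z/N$.

Suppose this happens for no $i$ and no $A$. If the corner $(a_1,\dots,a_K)$ lies in $A$, then $a_1\in B_1$, and so $[a_1,b_1]\subset B_1$. This says that $a_2\in B_2$, and so $[a_2,b_2]\subset B_2$. Continuing, the whole box lies in $A$. A union bound proves the claim with $c=2K^2Z$.

For large $N$, the draws are strictly increasing with probability at least $1/(2K!)$. Conditional on this event, the box is impure with probability at most $2K!\,c/N$.

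**(2) The task distribution.** Draw $z$ from Lemma 3.2 with $M=2N$ and $\tau=1/N$, and rescale it into $[0,1]$ by a fixed increasing affine map. For an index set $I=\{i_1<\dots<i_{2K}\}$, let

$$\mathrm{Box}(I)=\prod_{s=1}^K[z_{i_{2s-1}},z_{i_{2s}}].$$

Fix $\theta$. Apply (1) to the intervals $[z_{2s-1},z_{2s}]$, $s\le N$, and average over $z$. It follows that for some $I$, $\mathrm{Box}(I)$ is impure with probability at most $2K!\,c/N$. Purity depends only on $z_I$. By Lemma 3.2, *every* $\mathrm{Box}(I)$ is therefore impure with probability at most $(2K!\,c+1)/N$.

Keep the first $n+1$ points and relabel them $z_0<\dots<z_n$. Choose $N$ so large that

$$\binom{n+1}{2K}\frac{2K!\,c+1}{N}\le\eta .$$

This choice does not depend on $\theta$. For each $\theta$, with probability at least $1-\eta$, all boxes formed from the retained points are pure.

Let $z(\cdot)$ be the linear interpolation of these points on $[0,n]$. The task $F$ is the law of $z(nU)$ with $U$ uniform on $[0,1]$, so that $F(z(y))=y/n$. Let $\Pi$ be the law of $F$. In steps (3) and (4), fix $\theta$ and $z$ for which all the boxes are pure.

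**(3) The predictor acts as an order statistic.** Let $\Omega$ be the union of the boxes. If $i\in I$, $i\ge1$ and $i-1\notin I$, replacing $i$ by $i-1$ gives a box that meets $\mathrm{Box}(I)$. Such moves lead from every $I$ to $\{0,\dots,2K-1\}$. By purity, each $A_\rho$ either contains $\Omega$ or is disjoint from it.

Take any $K$ points of $[0,n)$ at mutual distance at least 2. The intervals $[\lfloor y\rfloor,\lfloor y\rfloor+1]$ around them are disjoint, so their sorted images under $z(\cdot)$ form a point of $\Omega$. Hence, for such points $y_1,\dots,y_k,w$, whether

$$z(w)\le Q_\theta(z(y_1),\dots,z(y_k)) \tag{2}$$

holds depends only on the rank $\rho$ of $w$ among all $K$ points. Taking $y_i=4i$ and $w=4\rho-2$ shows that if (2) holds at one rank, it holds at all lower ranks. So there is $j\in\{0,\dots,K\}$ such that (2) holds exactly when $\rho\le j$.

Call $y$ *spread* if all gaps in $0=y_0<y_1<\dots<y_k<y_{k+1}=n$ are at least 4. Let $q(y)=nF(Q_\theta(z(y_1),\dots,z(y_k)))$. Then

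$$|q(y)-y_j|\le2\quad\text{for every spread }y. \tag{3}$$

For $1\le j\le k$, this follows by testing (2) at $w=y_j-2$ and $w=y_j+2$, which have ranks $j$ and $j+1$. For $j=0$, test at $w=0$. For $j=K$, let $w\uparrow n$.

Each uniform spacing is below $4/n$ with probability at most $4k/n$. Thus $(nU_{(1)},\dots,nU_{(k)})$ is spread with probability at least $1-4kK/n\ge1-\eta$. On that event, (3) gives $|F(Q_\theta(V))-U_{(j)}|\le2/n\le\eta$.

**(4) The rank is extreme.** Suppose that $d+1\le j\le k-d$. Apply Lemma 4.2 to the encoder $\mathrm{enc}_\theta\circ z$, with $H_s=[9s,9s+5]$. Since $n\ge18k$, the resulting inputs $y,y'$ are both spread. Their pooled vectors agree, so $q(y)=q(y')$. But $|y_j-y'_j|=5$, which contradicts (3). Hence $j\in\mathcal J_d$, and (a) is proved.

**(5) The risk.** Let $\omega$ be the modulus of continuity of $\ell$, and let $D=\max\ell-\min\ell$. The rank $j$ does not depend on the sample, and the law of each $U_{(j)}$ does not depend on $F$. So under $\Pi$, every $\theta$ has risk at least

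$$\min_{j\in\mathcal J_d}\mathbb E\,\ell(U_{(j)})-\omega(\eta)-2\eta D.$$

Letting $\eta\to0$ gives the lower bound in (b).

For the upper bound, take a minimizing $j$. If $j\in\{0,k+1\}$, use a constant infinite threshold. Otherwise use Lemma 4.1. Every $F$ is continuous, so by dominated convergence the risk under any $\Pi$ tends to $\mathbb E\,\ell(U_{(j)})$ as $\lambda\to\infty$. ∎

### A.5 Proof of Corollary 4.5

For the squared loss, the moments of uniform order statistics give

$$\mathbb E\,\ell(U_{(j)})-\mathbb E\,\ell(U_{(j-1)})=\frac2{k+1}\Big(\frac j{k+2}-\frac r{k+1}\Big).$$

Since $1\le r\le k$, this is negative for $j\le r$ and positive for $j>r$. So $r$ is the unique best rank, and by Theorem 4.4 CP can be matched exactly when $r\in\mathcal J_d$. Because $\epsilon\le\frac12$, this means $d\ge k+1-r=\lfloor\epsilon(k+1)\rfloor$.

For the absolute loss, $\mathbb E|U_{(j)}-\beta|=|\frac j{k+1}-\beta|+O(k^{-1/2})$. Minimizing over $\mathcal J_d$ gives the claim. ∎

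### A.6 Proof of Theorem 4.7

**(1) Sufficiency.** It is enough to treat $d=k-(b-a)$, which is at least $a$. Pool the first $d$ power sums. By Newton's identities, they determine the top $d+1$ coefficients of $P(x)=\prod_i(x-v_i)$. They therefore determine the derivative $P^{(k-d)}$, which has degree $d$.

By Rolle's theorem, the roots of the derivative of a real-rooted polynomial interlace the original roots, counted with multiplicity. After $k-d$ differentiations, the $a$th smallest root lies in $[v_{(a)},v_{(a+k-d)}]=[v_{(a)},v_{(b)}]$. Output this root.

**(2) A minimal interval.** Inside any given open interval, choose an open subinterval $I$ that minimizes the dimension $e\le d$ of

$$E=\mathrm{span}\{\mathrm{enc}(x)-\mathrm{enc}(x'):x,x'\in I\}.$$

Then the differences over every open subinterval of $I$ also span $E$. If the encoder is $C^1$ on $I$, so do its derivatives over every open subinterval. We call such an $I$ *minimal*, and use it again in §A.7 and §A.8.

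**(3) Necessity.** Suppose that $d\le(a-1)+(k-b)$ and that $Q$ has the stated property. Fix $x_0$ in a minimal interval $I$. If $e=0$, then $Q$ is constant on $I^k$, which is impossible because $Q(y,\dots,y)=y$.

Otherwise choose compact intervals $[s_i,t_i]\subset I\setminus\{x_0\}$, $i\le e$, whose chords $\mathrm{enc}(t_i)-\mathrm{enc}(s_i)$ form a basis of $E$. The chords on either side of $x_0$ span $E$. We can therefore place at most $a-1$ of the intervals to the left of $x_0$ and at most $k-b$ to the right. Define

$$\Gamma(u)=\sum_{i=1}^e\big(\mathrm{enc}(s_i+u_i(t_i-s_i))-\mathrm{enc}(s_i)\big),\qquad u\in[0,1]^e .$$

The image $S$ of $\Gamma$ has nonempty interior in $E$. This is a known property of sums of curves (Banakh et al., 2019), and we include the argument. In the basis of chords, $\Gamma$ induces a self-map of the torus $\mathbb R^e/\mathbb Z^e$. The straight-line homotopy connects it to the identity, so it has degree one and is onto. Hence countably many translates of the compact set $S$ cover $E$, and Baire's theorem gives an interior point.

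It follows that $S-S$ is a neighborhood of zero in $E$. For distinct $y,y'$ close to $x_0$, there are thus $u,u'$ with

$$(k-e)\,\mathrm{enc}(y)+\Gamma(u)=(k-e)\,\mathrm{enc}(y')+\Gamma(u').$$

Form one input from $k-e$ copies of $y$ and the points $s_i+u_i(t_i-s_i)$. Form another from $y'$ and $u'$ in the same way. Their pooled vectors agree. Ranks $a$ through $b$ all equal $y$ in the first input and $y'$ in the second. So $Q$ must output both $y$ and $y'$, a contradiction. ∎

### A.7 Proof of Theorem 4.8

Let $h=(k-d)/k$.

**(1) Upper bound.** The threshold $\infty$ has error $\epsilon$. If $h<2\epsilon$, then $k(\beta-h/2)\in[0,d]$. Let $a$ be the nearest element of $\{1,\dots,d\}$ to this number, and let $b=a+k-d$.

The predictor of §A.6 has a polynomial encoder and coverage between $U_{(a)}$ and $U_{(b)}$. Their means are $\beta\mp h/2+O(1/k)$, and their variances are at most $1/(4k)$. Its error is therefore at most $h/2+O(k^{-1/2})$.

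**(2) Hard tasks.** Let

$$g=\min\Big\{\epsilon,\ \tfrac12\Big(h-\sqrt{\tfrac{\log k}{2k}}\Big)\Big\}.$$

We may assume $g>0$. Fix a regular encoder, a minimal interval $I$ on which it is $C^1$, and $x_0\in I$.

Choose $N$ points of $I$ on each side of $x_0$, such that any $e$ of the $2N$ derivative vectors are linearly independent. This can be done one point at a time. Each new point must avoid finitely many sets $\{x:\mathrm{enc}'(x)\in E'\}$ with $E'$ a proper subspace of $E$, and these sets are closed and nowhere dense in $I$. By continuity, the independence persists on small disjoint compact intervals around the points, chosen to exclude $x_0$. Call these the *outer intervals*.

Take $\delta$ so small that $(x_0-\delta,x_0+\delta)$ misses the outer intervals. Place disjoint compact intervals $T_1,\dots,T_M$ of positive length inside it. Task $F_m$ assigns:

- mass $\beta-g$, in equal shares, to the left outer intervals;
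- mass $2g$ to $T_m$;
- mass $\epsilon-g$, in equal shares, to the right outer intervals.

It is uniform within each interval. Whenever $Q\notin T_m$, we have $|F_m(Q)-\beta|\ge g$.

**(3) The outer scores hide $T_m$.** Couple the samples from the $M$ tasks so that they share their outer scores. The *label* of a score records its outer interval, or that it is central. Let $G$ be the event that at least $e$ distinct outer intervals are occupied.

The outer mass is $1-2g\ge d/k+\sqrt{\log k/(2k)}$. By Hoeffding's inequality, there are at least $d$ outer scores with probability at least $1-1/k$. Two of them share an interval with probability at most $k^2/N$. Hence $\mathbb P(G)\ge1-1/k-k^2/N$.

Let $S_m$ be the pooled vector under $F_m$. Let $S_0$ be the pooled vector after all central scores are replaced by $x_0$. If $e=0$, then $S_m=S_0$. Otherwise, condition on any labels in $G$. Then $e$ of the outer scores enter $S_0$ through a $C^1$ map with nonsingular Jacobian. So $S_0$ has a density on $k\,\mathrm{enc}(x_0)+E$, and this density does not depend on $\delta$.

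Given the labels, $S_m-S_0$ lies in $E$, is independent of $S_0$, and tends to zero uniformly as $\delta\to0$. Translation is continuous in $L^1$, and there are finitely many labelings. So, given $G$, the total variation distance between $S_m$ and $S_0$ tends to zero, uniformly in $m$.

The intervals $T_m$ are disjoint, so some $m$ has $\mathbb P(G,\ \mathrm{dec}(S_0)\in T_m)\le1/M$. For this task,

$$\mathbb E|F_m(Q)-\beta|\ge g\Big(1-\frac1k-\frac{k^2}N-\frac1M-o(1)\Big)\quad\text{as }\delta\to0 .$$

Let $\delta\to0$, and then $M,N\to\infty$. The worst-case error is at least $g(1-1/k)$, as required. ∎

### A.8 Proof of Proposition 4.9

Take a minimal interval on which the encoder is $C^1$. Let $F$ be uniform on a compact subinterval, with $\beta$-quantile $q$.

In $L^2(F)$, project $\mathbf 1\{v\le q\}$ onto the span of the functions $1$, $\mathrm{enc}_i$ and $\mathrm{enc}_i\,\mathrm{enc}_j$. The residual is bounded. It is nonzero because those functions are continuous. Scale it to a nonzero function $f$ with $|f|\le\frac12$, and define $dF'=(1+f)\,dF$.

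Then $F'$ is a task under which $\mathrm{enc}(V)$ has the same mean and covariance as under $F$. Also $F'(q)\ne\beta$, and $F'$ is strictly increasing on its support. So the two $\beta$-quantiles differ.

If $e=0$, the pooled vectors coincide. Otherwise the common covariance is nonsingular on $E$. The map $(v_1,\dots,v_e)\mapsto\sum_i\mathrm{enc}(v_i)$ has nonsingular Jacobian on some open set of inputs from the support. So under either task, this sum has a nonzero absolutely continuous component on a translate of $E$.

We now use Prokhorov's theorem (see Bally and Caramellino, 2016, for the multivariate form). For i.i.d. vectors with finite nonsingular covariance, if some partial sum has a nonzero absolutely continuous component, then the standardized sums converge to the Gaussian law in total variation.

Both tasks have the same standardization and the same limit. The total variation distance between their pooled vectors therefore tends to zero. ∎
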